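\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Systems of BSDEs with Logarithmic Growth:\\ the Critical Exponents for Bounded Terminal Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract} Bahlali and El Asri studied scalar BSDEs whose generator grows like $|z|\sqrt{\ln|z|}$. We determine how far the power of the logarithm can be raised for systems with bounded terminal values, under a subquadratic local Lipschitz condition. Suppose that row $j$ of $z$ enters equation $i$ with growth $|z^j|\ln^{\mu_{ij}}|z|$, and that the Girsanov drifts of these two equations differ by at most order $\ln^{\lambda_{ij}}|z|$. Here $\mu_{ij}\ge0$, and the $\lambda_{ij}\ge\frac12$ satisfy the ultrametric inequality. Then all systems with these exponents have bounded solutions if and only if the mean of $\mu_{ij}+\lambda_{ij}$ along each cycle of couplings is at most $1$. When this fails, we construct a system with no square integrable solution. For a one-dimensional Brownian motion and any real matrix $A$, we deduce the exact range of $\lambda$ for which $\ln^\lambda(e+|z|)Az$ remains solvable under every Lipschitz perturbation. It is $\lambda\le\frac12+\frac1{\nu(A)}$, where $\nu(A)\in\{0,2,3,4,\dots,\infty\}$ is read from the Jordan form of $A$.

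\medskip
\noindent AMS Classification subjects: 60H10, 60H30, 93E03.

\noindent \emph{Keywords:} Backward stochastic differential equations, Logarithmic growth, Critical exponent, Non-existence.

\section{Introduction}

This paper concerns the system of $n$ backward stochastic differential equations (BSDEs)
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^T\varphi(s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dB_s,\qquad t\in[0,T].
\end{equation}
Bahlali and El Asri \cite{BE} treated the case $n=1$, with a generator of growth $|z|\ln^{1/2}|z|$ and a terminal value in a suitable $L^p$. For one equation, a larger power of the logarithm can be compensated by more integrability of $\xi$ (see \cite{FHT1}), and a bounded $\xi$ allows quadratic growth \cite{Ko}. These improvements use the comparison theorem. The argument of \cite{BE} does not, so it is natural to ask how far its exponent $\frac12$ can be raised for systems, even with bounded terminal values. The closest results are the following.

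\noindent\textbf{1)} Bahlali \cite{Ba} and Bahlali, Essaky and Hassani \cite{BEH} solve systems whose Lipschitz constant in $z$ on the ball of radius $N$ is $O(\sqrt{\ln N})$, under additional growth conditions.

\noindent\textbf{2)} Cheridito and Nam \cite{CN} solve strictly subquadratic systems on short intervals. Their global result requires a bound on $y\cdot\varphi$, which covers a drift common to all equations plus a term of linear growth.

\noindent\textbf{3)} Hu and Tang \cite{HT} and Fan, Hu and Tang \cite{FHT2} let each equation be quadratic in its own row of $z$. For global solutions, either the contribution of the other rows is bounded or the equations are strictly quadratic. Theorem 2.11 of \cite{FHT3} allows more interaction, but not an equation that adds a sign-changing superlinear term in its own row to a term of linear growth in another row. Yang \cite{Ya} allows off-diagonal growth $|z|^r$ for small $r$, and leaves general subquadratic off-diagonal growth open.

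\noindent\textbf{4)} Frei and dos Reis \cite{FR} give a system with a bounded terminal value and no solution. Its generator is quadratic.

\medskip
We give a necessary and sufficient condition in the scale of powers of the logarithm. To each coupling between two equations we attach the exponent $\mu_{ij}$ of its growth and the exponent $\lambda_{ij}\ge\frac12$ of the difference between the two drifts. All locally Lipschitz systems with these exponents, in the sense of Section 2, are solvable for bounded terminal values exactly when $\mu_{ij}+\lambda_{ij}$ has mean at most $1$ along every cycle. The growth in \cite{BE} is the equality case $\frac12+\frac12=1$. It therefore cannot be raised for all couplings at once, but it can be redistributed along cycles, and traded between couplings and drifts.

For example, the generator
\begin{equation}\label{example}
\varphi^1(z)=z^1\ln^\lambda(e+|z^1|)+|z^2|,\qquad \varphi^2(z)=|z^1|,\qquad z\in\R^2,
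\end{equation}
has a bounded solution for every bounded $\xi$ if and only if $\lambda\le1$. It is diagonal up to a Lipschitz term, so existence fails in general in the setting left open in \cite{Ya}. For Lipschitz perturbations of $\ln^\lambda(e+|z|)Az$, $z\in\R^n$, the critical values of $\lambda$ that occur are exactly
\[
\infty,\quad 1,\quad \tfrac56,\quad \tfrac34,\quad \tfrac7{10},\quad\tfrac23,\quad\dots\qquad\text{and their limit }\tfrac12 .
\]

Section 2 contains the assumptions and Section 3 the results. In Section 4 we prove existence, using a different probability measure and a different quadratic form for each equation. In Section 5 we construct the counterexamples. Section 6 treats linear principal parts and the example \eqref{example}.

\section{Assumptions and formulation of the problem}

Fix $T>0$ and a $d$-dimensional Brownian motion $B$ with augmented natural filtration $(\F_t)$. The generator $\varphi:[0,T]\times\Omega\times\R^n\times\R^{n\times d}\to\R^n$ is progressively measurable, and $z^i$ denotes the $i$-th row of $z$. A solution of \eqref{bsde} is a progressively measurable pair $(Y,Z)$ satisfying the equation, with $Y$ continuous and $\int_0^T|Z_s|^2ds<\infty$ a.s. It is \emph{bounded} if $\|Y\|_\infty:=\|\sup_t|Y_t|\|_{L^\infty}<\infty$. It is \emph{square integrable} if $\E(\sup_t|Y_t|^2+\int_0^T|Z_s|^2ds)<\infty$; this is the class used in \cite{BE}.

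\begin{definition}
The generator $\varphi$ is \emph{solvable} if \eqref{bsde} has a bounded solution for every bounded $\F_T$-measurable $\xi$.
\end{definition}

A \emph{family of exponents} consists of numbers $\mu_{ij}\in[0,\infty)\cup\{-\infty\}$ and $\lambda_{ij}\in[\frac12,\infty)$, $1\le i,j\le n$, such that
\begin{equation}\label{ultra}
\mu_{ii}=\lambda_{ii}=\tfrac12,\qquad \lambda_{ij}=\lambda_{ji},\qquad \lambda_{il}\le\max(\lambda_{ij},\lambda_{jl}).
\end{equation}
We write $L=\ln(e+|y|+|z|)$. A power with exponent $-\infty$ is zero by convention, so $\mu_{ij}=-\infty$ means that a coupling is absent. Our assumptions are as follows.

\begin{enumerate}
\item[\textbf{(H.1)}] The process $\varphi(\cdot,0,0)$ is bounded, and for some $\alpha\in[0,1)$ and some nondecreasing function $\Gamma$,
\[
|\varphi(t,y,z)-\varphi(t,y',z')|\le\Gamma(|y|\vee|y'|)(1+|z|+|z'|)^\alpha\big(|y-y'|+|z-z'|\big).
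\]
\item[\textbf{(H.2)}] There are a constant $K$ and progressively measurable $\R^d$-valued drifts $b_i(t,\omega,y,z)$ such that, for all $i,j$,
\begin{enumerate}
\item[(i)] $|b_i|\le K(1+|y|+|z|)$ and $|b_i-b_j|\le KL^{\lambda_{ij}}$;
\item[(ii)] $\displaystyle|\varphi^i-z^i\cdot b_i|\le K+K\sum_{l=1}^nL^{\mu_{il}}\big(|z^l|+L^{\lambda_{il}}|y^l|\big)$.
\end{enumerate}
\item[\textbf{(H.3)}] The weights $w_{ij}=\mu_{ij}+\lambda_{ij}-1$ satisfy
\[
w_{i_1i_2}+w_{i_2i_3}+\dots+w_{i_ki_1}\le0
\]
for all $k\ge2$ and all distinct $i_1,\dots,i_k$.
\end{enumerate}

The last condition in \eqref{ultra} is the one that the triangle inequality imposes on the orders of growth of the $|b_i-b_j|$. When all exponents equal $\frac12$, (H.3) holds, and (H.2) allows the growth $|z|\sqrt L+|y|L$.

\section{The main results}

\begin{theorem}\label{thm1}
Assume \textbf{(H.1)}, \textbf{(H.2)} and \textbf{(H.3)}. For every bounded $\xi$, equation \eqref{bsde} has a unique bounded solution. Moreover
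\[
\ln(e+\|Y\|_\infty)\le Ce^{CT}\ln(e+\|\xi\|_\infty),
\]
where $C$ depends only on $n$, $K$ and the exponents.
\end{theorem}

The cycle condition cannot be weakened, whatever the exponents.

\begin{theorem}\label{thm2}
Let a family of exponents violate \textbf{(H.3)}, and let $T>0$ and $d\ge1$. Then there are a bounded $\xi$ and deterministic generators $\varphi(z)$ and $\tilde\varphi(t,z)$, both satisfying \textbf{(H.1)} and \textbf{(H.2)} with these exponents, such that:
\begin{enumerate}
\item[(a)] the equation with data $(\varphi,\xi)$ has no bounded solution;
\item[(b)] the equation with data $(\tilde\varphi,\xi)$ has no square integrable solution.
\end{enumerate}
\end{theorem}

Next let $A$ be a real $n\times n$ matrix. The \emph{index} of an eigenvalue is the size of its largest Jordan block. Let $m_1\ge m_2\ge\cdots$ be the indices of the distinct eigenvalues, and set
\[
\nu(A)=\begin{cases}
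\infty&\text{if $A$ has a non-real eigenvalue},\\
2m_1-2&\text{if $A$ has only one eigenvalue},\\
\max(2m_1-2,\;m_1+m_2)&\text{otherwise}.
\end{cases}
\]

\begin{theorem}\label{thm3}
Let $d=1$ and $\lambda\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] The generator $\ln^\lambda(e+|z|)Az+g(t,y,z)$ is solvable for every generator $g$ that is uniformly Lipschitz in $(y,z)$ and has $g(\cdot,0,0)$ bounded.
\item[(b)] $\lambda\le\dfrac12+\dfrac1{\nu(A)}$, where $1/0=\infty$ and $1/\infty=0$.
\end{enumerate}
If (b) fails, then (a) already fails for a deterministic piecewise linear $g(z)$.
\end{theorem}

\begin{corollary}\label{cor}
Let $n=2$ and $d=1$.
\begin{enumerate}
\item[(a)] The generator \eqref{example}, with $\lambda\ge0$, is solvable if and only if $\lambda\le1$.
\item[(b)] For every $\lambda>\frac12$ there is a deterministic generator with $|\tilde\varphi(t,z)|\le|z|\ln^\lambda(e+|z|)$, whose Lipschitz constant on $\{|z|\le N\}$ is $O(\ln^\lambda N)$ uniformly in $t$, and for which some bounded $\xi$ admits no square integrable solution.
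\end{enumerate}
\end{corollary}

\begin{remark}\rm
Theorem \ref{thm2} concerns the whole class of generators with given exponents. An individual generator may do better after a change of coordinates, as $\ln(e+|z|)(z^2,z^1)$ does by Theorem \ref{thm3}. The terminal values in our counterexamples are path dependent, and their size depends on $T$. We make no claim of sharpness for Markovian data.
\end{remark}

\section{Estimates and proof of existence}

The first lemma is a minor variant of \cite[Lemma 4.2]{CN}. We recall the argument.

\begin{lemma}\label{local}
Assume \textbf{(H.1)}.
\begin{enumerate}
\item[(a)] For every bounded solution, $\int Z\,dB$ is a BMO martingale.
\item[(b)] For each $M\ge1$ there is $\delta>0$ such that, for every $t$, every $\F_t$-measurable terminal value bounded by $M$ admits a solution on $[(t-\delta)^+,t]$ with $|Y|\le4M$.
\item[(c)] Two bounded solutions on $[s,t]$ whose terminal values agree on an event $E\in\F_s$ agree on $[s,t]\times E$.
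\end{enumerate}
\end{lemma}

\begin{proof}
For bounded $y$ we have $|\varphi|\le C(1+|z|^{1+\alpha})$. It\^o's formula for $|Y|^2$, Young's inequality and localization give (a).

On an interval of length $\delta\le1$ ending at $t$, put
\[
\|(Y,Z)\|=\|Y\|_\infty+\|Z\|_{\rm BMO},\qquad
\|F\|_*=\sup_\tau\Big\|\E\Big[\int_\tau^t|F_r|\,dr\,\Big|\,\F_\tau\Big]\Big\|_{L^\infty},
\]
where $\tau$ runs over stopping times and $\|Z\|_{\rm BMO}^2=\||Z|^2\|_*$. By It\^o's formula, the equation with terminal value $\xi$ and a given process $F$ as generator has a solution with $\|(Y,Z)\|\le3(\|\xi\|_\infty+\|F\|_*)$. On the ball of radius $R$, (H.1) and H\"older's inequality give
\[
\|\varphi(\cdot,Y,Z)-\varphi(\cdot,Y',Z')\|_*\le C_R\,\delta^{(1-\alpha)/2}\|(Y-Y',Z-Z')\|.
\]
For small $\delta$ the Picard map is therefore a contraction of the ball of radius $4M$, which proves (b). For (c), apply the same two estimates to $\ind_E(Y-Y',Z-Z')$ on successive short intervals, with $R$ supplied by (a).
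\end{proof}

The main estimate says that the logarithm of the bound on $Y$ at most doubles over an interval of fixed length.

\begin{lemma}\label{apriori}
Assume \textbf{(H.1)}--\textbf{(H.3)}. There are $x_0\ge2$ and $\tau>0$, depending only on $n$, $K$ and the exponents, with the following property. Let $x\ge x_0$ and $t-s\le\tau$. If a solution on $[s,t]$ satisfies $|Y_t|\le e^x$ and $|Y|\le e^{3x}$ on $[s,t]$, then $|Y|\le e^{2x}$ on $[s,t]$.
\end{lemma}

\begin{proof}
The constants $C$ below depend only on $n$, $K$ and the exponents.

\emph{Step 1: rescaling.} We use the classical potential of a weighted graph without positive cycles. Let $\theta_j\ge0$ be the supremum of the weights $w_{jj_1}+w_{j_1j_2}+\cdots$ of all finite walks starting at $j$, including the empty walk. By (H.3), and since $w_{ii}=0$, deleting a cycle from a walk does not decrease its weight. Hence $\theta_j$ is finite. Also $\theta_j\ge w_{jl}+\theta_l$, that is,
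\begin{equation}\label{pot}
\mu_{jl}+\theta_l-\theta_j\le1-\lambda_{jl}\qquad\text{for all }j,l.
\end{equation}
Put $\hat Y^j=x^{-\theta_j}Y^j$ and $\hat Z^j=x^{-\theta_j}Z^j$.

For $a\ge0$, $|y|\le e^{3x}$ and $0\le r\le|y|+|z|$, we have
\begin{equation}\label{freeze}
L^ar\le C_a\big(x^ar+e^{-4x}|z|^2\big).
\end{equation}
Indeed, if $|z|\le e^{5x}$ then $L\le7x$. Otherwise $L^ar\le C_a|z|^{6/5}\le C_ae^{-4x}|z|^2$.

\emph{Step 2: a measure and a quadratic form for equation $i$.} Fix $i$. By Lemma \ref{local}(a) and (H.2)(i), $\int_s^\cdot b_i(r,Y_r,Z_r)\cdot dB_r$ is a BMO martingale. Its stochastic exponential therefore defines a probability $Q_i\sim P$ \cite[Theorem 2.3]{Ka}, under which $W=B-\int_s^\cdot b_i\,dr$ is a Brownian motion. We have
\[
d\hat Y^j=-F^jdr+\hat Z^j\cdot dW,\qquad F^j=x^{-\theta_j}(\varphi^j-Z^j\cdot b_i).
\]
By (H.2), \eqref{freeze} and \eqref{pot},
\[
|F^j|\le C\Big(x^{\lambda_{ij}}|\hat Z^j|+\sum_lx^{1-\lambda_{jl}}|\hat Z^l|+x|\hat Y|+1+e^{-4x}|Z|^2\Big).
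\]
Define
\[
\eps_j=x^{1-2\lambda_{ij}},\qquad U=\sum_j\eps_j|\hat Y^j|^2,\qquad V=\Big(\sum_j\eps_j|\hat Z^j|^2\Big)^{1/2}.
\]
Since $\eps_j\le1=\eps_i$, we have $|\hat Y^i|^2\le U\le|\hat Y|^2$. Moreover $|\hat Z^l|\le x^{\lambda_{il}-1/2}V$, and \eqref{ultra} gives $\lambda_{il}\le\lambda_{ij}+\lambda_{jl}-\frac12$. Consequently
\[
\eps_jx^{\lambda_{ij}}|\hat Z^j|\le\sqrt x\,V,\qquad
\eps_jx^{1-\lambda_{jl}}|\hat Z^l|\le x^{1-\lambda_{ij}}V\le\sqrt x\,V,\qquad |Z|^2\le x^CV^2.
\]
Under $Q_i$, the drift of $U$ is thus
\[
V^2-2\sum_j\eps_j\hat Y^jF^j\ \ge\ V^2-C|\hat Y|\big(\sqrt x\,V+x|\hat Y|+1+e^{-4x}x^CV^2\big).
\]
As $|\hat Y|\le e^{3x}$, the last term contributes at most $V^2/2$ when $x_0$ is large. By Young's inequality, the drift is at least $-Cx(1+|\hat Y|^2)$. Since $U$ is bounded, it follows that for $r\in[s,t]$,
\begin{equation}\label{sub}
|\hat Y^i_r|^2\le U_r\le\E^{Q_i}\Big[|\hat Y_t|^2+Cx\int_r^t(1+|\hat Y_u|^2)\,du\,\Big|\,\F_r\Big].
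\end{equation}

\emph{Step 3: conclusion.} Let $\Theta(r)=1+\|\sup_{r\le u\le t}|\hat Y_u|\|_{L^\infty}^2$. All the $Q_i$ are equivalent to $P$, so summing \eqref{sub} over $i$ gives
\[
\Theta(r)\le(n+1)e^{2x}+C_1x\int_r^t\Theta(u)\,du.
\]
Take $\tau=1/C_1$. Gronwall's lemma yields $\Theta(s)\le(n+1)e^{3x}$. Hence $|Y|^2\le(n+1)x^{2\max_j\theta_j}e^{3x}\le e^{4x}$ when $x_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Uniqueness follows from Lemma \ref{local}(c). Suppose that a solution has been built on $[t,T]$ with $|Y|\le e^x$, where $x\ge x_0$. Extend it backwards by Lemma \ref{local}(b) with $M=e^{2x}$, without going beyond $(t-\tau)^+$. The extension is bounded by $4e^{2x}\le e^{3x}$, hence by $e^{2x}$ according to Lemma \ref{apriori}. We can therefore repeat the extension with the same $\delta$ until we reach $(t-\tau)^+$, and $|Y|\le e^{2x}$ throughout.

Start from $t=T$ and $x=\max(x_0,\ln(e+\|\xi\|_\infty))$. After $\lceil T/\tau\rceil$ doublings of $x$ we obtain a solution on $[0,T]$ with the stated bound.
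\end{proof}

\section{Construction of the counterexamples}

We read the BSDE as a forward equation controlled by $Z$, and steer arbitrarily distant points into a fixed bounded set with probability one. The tangency condition used for this is the usual one of stochastic viability and stochastic target problems; see \cite{BQR,ST}. The work lies in finding the moving sets, which is done in Lemma \ref{cyclic}.

Let $f:\R^k\to\R^k$ be locally Lipschitz with $f(0)=0$. For a smooth function $\Phi(s,y)$ and $z\in\R^k$, put
\[
\A(s,y,z)=\partial_s\Phi-\nabla\Phi\cdot f(z)+\tfrac12z^\top D^2\Phi\,z,
\]
where $\nabla$ and $D^2$ act on $y$.

\begin{definition}
A \emph{funnel} for $f$ is a smooth function $\Phi$ on $(0,s_0)\times\R^k$, for some $s_0>0$, such that:
\begin{enumerate}
\item[(i)] the set $\{\Phi\le0\}$ is bounded over each compact subinterval of $(0,s_0)$, and contains a sequence of points $(s,y)$ with $s\to0$ and $|y|\to\infty$;
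\item[(ii)] at each point where $\Phi=0$, we have $\nabla\Phi\ne0$ and there is $z$ with $\nabla\Phi\cdot z=0$ and $\A(s,y,z)<0$.
\end{enumerate}
\end{definition}

Given a funnel, we set $t_*=T/2$ and $D_t=\{y:\Phi(t-t_*,y)\le0\}$. We may assume that $s_0\le T/2$.

\begin{lemma}\label{viable}
Let $t_*<a<b<t_*+s_0$. There is a constant $N>0$ such that, for every $\F_a$-measurable $Y_a\in D_a$, there is a control $Z$ with $|Z|\le N$ for which the solution of $dY=-f(Z)\,dt+Z\,dB^1$ satisfies $Y_t\in D_t$ on $[a,b]$ a.s.
\end{lemma}

\begin{proof}
The set $D=\{(t,y):a\le t\le b,\ y\in D_t\}$ is compact. Each of its points has an open neighbourhood $O$ and a bounded Lipschitz field $\zeta_O(t,y)$ of one of two kinds:
\begin{itemize}
\item $\Phi<0$ on $O$, and $\zeta_O=0$;
\item $\nabla\Phi\cdot\zeta_O=0$ and $\A(\cdot,\cdot,\zeta_O)<0$ on $O$.
\end{itemize}
For the second kind, project the vector $z$ of (ii) onto $(\nabla\Phi)^\perp$, and use continuity and a cut-off. Choose a finite subcover of $D$, and $r>0$ such that the closed ball of radius $r$ about any point of $D$ lies in one of its members.

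Given the current point of $D$, select the first such member $O$. Solve the SDE with $Z_t=\zeta_O(t,Y_t)$ until $t=b$ or $(t,Y_t)$ has moved a distance $r$. For the first kind, $\Phi$ stays negative. For the second, It\^o's formula shows that $\Phi$ decreases along the path. So the path stays in $D$, and we repeat the procedure.

The processes $Z$ and $f(Z)$ are bounded by constants that do not depend on $Y_a$. Hence, almost surely, an infinite sequence of switching points would converge. This is impossible, since consecutive ones are at distance $r$. Thus time $b$ is reached.
\end{proof}

\begin{lemma}\label{glue}
Let $\varphi=\varphi(z)$ satisfy \textbf{(H.1)} and let $k\le n$. Suppose that $\varphi(z)=(f(v),0)$ whenever $z$ has first column $(v,0)\in\R^k\times\R^{n-k}$ and its other columns vanish. If $f$ has a funnel, then some bounded $\xi$ admits no bounded solution.

Moreover, let $\chi(r)=\min(1,(2-r)^+)$. There is a deterministic function $N(t)>0$ such that the generator $\tilde\varphi(t,z)=\chi(|z|/N(t))\varphi(z)$ satisfies \textbf{(H.1)} and has no square integrable solution with terminal value $\xi$.
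\end{lemma}

\begin{proof}
Choose $t_*+s_0>t_0>t_1>\cdots$ decreasing to $t_*$, and $y_j\in D_{t_j}$ with $|y_j|\ge2^j$. On $(t_j,t_{j-1}]$, let $N(t)$ be the constant given by Lemma \ref{viable} for $[t_j,t_{j-1}]$. Elsewhere let $N(t)=1$.

For $j\ge1$, start from $y_j$ at time $t_j$ and apply Lemma \ref{viable} on $[t_j,t_{j-1}],\dots,[t_1,t_0]$. Take $Z=0$ outside $[t_j,t_0]$, and fill the remaining rows and columns with zeros. This gives a bounded solution $(Y^{(j)},Z^{(j)})$ on $[0,T]$ with
\[
Y^{(j)}_{t_*}=(y_j,0),\qquad Y^{(j)}_T\in D_{t_0}\times\{0\},\qquad |Z^{(j)}_t|\le N(t).
\]
Take a partition $(E_j)_{j\ge1}$ of $\Omega$ in $\F_{t_*}$ with $P(E_j)=2^{-j}$, and let
\[
\xi=\sum_{j\ge1}\ind_{E_j}Y^{(j)}_T .
\]
This variable is bounded. By Lemma \ref{local}(c), a bounded solution with terminal value $\xi$ would satisfy $Y_{t_*}=(y_j,0)$ on $E_j$ for all $j$. Then $\E|Y_{t_*}|=\infty$, a contradiction.

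The cut-off increases the local Lipschitz constant at $z$ by at most $2|\varphi(z)|/|z|$. Since $\varphi(0)=0$, the generator $\tilde\varphi$ satisfies (H.1). It vanishes at $z=0$, it is globally Lipschitz on each interval $[t_l,T]$, and each $(Y^{(j)},Z^{(j)})$ also solves the equation with generator $\tilde\varphi$.

Let $(Y,Z)$ be a square integrable solution for $(\tilde\varphi,\xi)$. Then $\ind_{E_j}(Y,Z)$ and $\ind_{E_j}(Y^{(j)},Z^{(j)})$ solve the same Lipschitz BSDE on $[t_l,T]$, so they coincide there \cite{PP}. Letting $l\to\infty$ and using the continuity of $Y$, we again get $\E|Y_{t_*}|=\infty$.
\end{proof}

We now build funnels for cyclic systems. Let $k\ge2$, with indices read modulo $k$, and let $S\subset\{1,\dots,k\}$ contain $1$. Put $\psi_i(r)=|r|$ for $i\in S$, and $\psi_i(r)=r$ for $i\notin S$. Let $\ell(z)=\ln(e+\|z\|)$ for some norm on $\R^k$. Consider
\begin{equation}\label{cyc}
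f^i(z)=\beta_i(z)z^i+\ell(z)^{\mu_i}\psi_i(z^{i-1}),\qquad 1\le i\le k,
\end{equation}
where $\mu_i\ge0$, the $\beta_i$ are even and locally Lipschitz, and $\beta_i=\beta_{i-1}$ for $i\notin S$.

\begin{lemma}\label{cyclic}
The map \eqref{cyc} has a funnel in each of the following cases.
\begin{enumerate}
\item[(A)] $S=\{1\}$ and $\sum_i\mu_i>k/2$.
\item[(B)] There are $\rho>\frac12$, $c_0>0$ and numbers $\kappa_i,\lambda_i$ $(i\in S)$ such that
\begin{equation}\label{B1}
1-\lambda_i<\kappa_i<\rho<\lambda_i,\qquad\sum_{i=1}^k\mu_i=\sum_{i\in S}\kappa_i+(k-|S|)\rho,
\end{equation}
and such that, for $i\in S$ and all large $r$,
\begin{equation}\label{B2}
|\beta_i(z)-\beta_{i-1}(z)|\ge c_0\ln^{\lambda_i}r\qquad\text{whenever }|z^{i-1}|,|z^i|\ge r.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In case (A), choose $\rho>\kappa_1>\frac12$ with $\kappa_1+(k-1)\rho=\sum_i\mu_i$. In both cases put $\kappa_i=\rho$ for $i\notin S$. Since $\sum_i\kappa_i=\sum_i\mu_i$, there are real numbers $\theta_i$ with
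\[
\mu_i+\theta_{i-1}-\theta_i=\kappa_i\qquad\text{for all }i.
\]
Take an even integer $p\ge4$ and put $\eps=1/(p-1)$. In case (B) we take $p$ so large that
\begin{equation}\label{pchoice}
\gamma_i:=\lambda_i+\kappa_i-\eps(\lambda_i-\kappa_i)>1\qquad(i\in S).
\end{equation}
In case (A) we put $\gamma_1=2\kappa_1$. Let $\gamma>1$ be the smallest of $2\rho$ and the $\gamma_i$, and fix $0<\sigma<\gamma-1$.

\emph{Step 1: the moving sets.} Let $q_i=4k$ for $i\in S$ and $q_i=0$ otherwise. Define
\[
x=s^{-1/\sigma},\qquad R_i=e^xx^{\theta_i},\qquad X_i=\frac{y^i}{R_i}-q_i,\qquad
\Phi(s,y)=\frac1p\Big(\sum_iX_i^p-1\Big).
\]
The sets $\{\Phi(s,\cdot)\le0\}$ are translated and rescaled $\ell^p$ balls, and they satisfy condition (i).

It remains to check (ii) for large $x$. Fix a point with $\Phi=0$ and put $u_i=X_i^{p-1}$. Then
\[
\partial_{y^i}\Phi=u_i/R_i,\qquad |u_i|\le1,\qquad \sum_iu_iX_i=1,\qquad\max_i|u_i|\ge1/k.
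\]
In particular $\nabla\Phi\neq0$. Below, constants and error terms are uniform in the chosen point. Since $dx/ds=-x^{1+\sigma}/\sigma$,
\begin{equation}\label{time}
\partial_s\Phi=\frac{x^{1+\sigma}}\sigma\sum_iu_i(X_i+q_i)\Big(1+\frac{\theta_i}x\Big)
=\frac{x^{1+\sigma}}\sigma\Big(1+4k\sum_{i\in S}u_i+O(1/x)\Big).
\end{equation}

\emph{Step 2: tangent controls.} For an index $i$ and $\zeta\in\R$, define $z$ by
\[
z^{i-1}=\zeta R_{i-1}u_i,\qquad z^i=-\zeta R_iu_{i-1},\qquad z^j=0\ \text{ otherwise}.
\]
Then $\nabla\Phi\cdot z=0$. Write $\A=\partial_s\Phi-G+H$, where $G=\nabla\Phi\cdot f(z)$ and $H=\frac12z^\top D^2\Phi\,z$. With $a_j=(\ell(z)/x)^{\mu_j}$, a direct computation, valid also for $k=2$, gives
\begin{equation}\label{G}
\begin{split}
G={}&\zeta u_{i-1}u_i(\beta_{i-1}-\beta_i)(z)+a_ix^{\kappa_i}u_i\psi_i(\zeta u_i)\\
&+a_{i+1}x^{\kappa_{i+1}}u_{i+1}\psi_{i+1}(-\zeta u_{i-1})
\end{split}
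\end{equation}
and
\begin{equation}\label{H}
H=\frac{p-1}2\,\zeta^2\big(X_{i-1}^{p-2}u_i^2+X_i^{p-2}u_{i-1}^2\big)\le p\,\zeta^2|u_{i-1}|^{1-\eps}\le p\,\zeta^2.
\end{equation}
The quantities $a_j$ and $\beta_j(z)$ do not depend on the sign of $\zeta$. Whenever we use these formulas, $|u_i|$ will be bounded below and $|\zeta|$ will lie between two fixed powers of $x$. Then $\ell(z)=x+O(\ln x)$, so $\frac12\le a_j\le2$ for large $x$.

\emph{Step 3: choice of the control.} Put $\eta_1=1/(2k^2)$ and $\eta_{j+1}=\eta_j^2/8$ for $1\le j<k$. We distinguish three cases.

\smallskip
\emph{Case 1: $|u_i|\ge\eta_i$ for some $i\notin S$.} Take the largest such $i$ in $\{2,\dots,k\}$, and $\zeta>0$. The first term of \eqref{G} vanishes, and the second is at least $\frac12\eta_i^2x^\rho\zeta$. The third has absolute value at most $\frac14\eta_i^2x^\rho\zeta$. Indeed, if $i+1\notin S$, then $i<k$ and $|u_{i+1}|<\eta_{i+1}$. If $i+1\in S$, then $\kappa_{i+1}<\rho$ and $x$ is large.

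Thus $G\ge\frac14\eta_i^2x^\rho\zeta$. Taking $\zeta=\eta_i^2x^\rho/(8p)$, we obtain $G-H\ge cx^{2\rho}$ with $c>0$.

\smallskip
\emph{Case 2: $u_i\ge\eta_1$ for some $i\in S$.} For either sign of $\zeta$, the second term of \eqref{G} is at least $\frac12\eta_1^2x^{\kappa_i}|\zeta|$.

Under (A), we have $i=1$ and $2\notin S$, so the other two terms are odd in $\zeta$. Choose the sign that makes their sum nonnegative, and take $|\zeta|=\eta_1^2x^{\kappa_1}/(4p)$. Then $G-H\ge cx^{2\kappa_1}$.

Under (B), choose the sign that makes the first term nonnegative, and put
\[
v=\max\big(|u_{i-1}|,\;x^{\kappa_i-\lambda_i}\big)\le1.
\]
If $|u_{i-1}|\le x^{\kappa_i-\lambda_i}$, the second term is at least $\frac12\eta_1^2x^{\lambda_i}v|\zeta|$. Otherwise $|z^{i-1}|,|z^i|\ge e^{x/2}$, and by \eqref{B2} the first term is at least $c_0\eta_1(x/2)^{\lambda_i}v|\zeta|$. The third term has absolute value at most $2x^\rho v|\zeta|$, and $\rho<\lambda_i$. Hence, for a fixed $c_1>0$ and large $x$,
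\[
G\ge c_1x^{\lambda_i}v|\zeta|,\qquad H\le p\,\zeta^2v^{1-\eps}.
\]
Take $|\zeta|=c_1x^{\lambda_i}v^\eps/(2p)$. By the definition \eqref{pchoice} of $\gamma_i$,
\[
G-H\ge\frac{c_1^2}{4p}\,x^{2\lambda_i}v^{1+\eps}\ge\frac{c_1^2}{4p}\,x^{\gamma_i}.
\]

In Cases 1 and 2 we therefore have $\A\le Cx^{1+\sigma}-cx^\gamma$ by \eqref{time}, and this is negative for large $x$.

\smallskip
\emph{Case 3: neither of the above.} Then $|u_j|<\eta_1$ for $j\notin S$, and $u_j<\eta_1$ for $j\in S$. As $\max_j|u_j|\ge1/k$, some $j\in S$ has $u_j\le-1/k$. Hence
\[
\sum_{j\in S}u_j\le-\frac1k+k\eta_1=-\frac1{2k}.
\]
By \eqref{time}, $\partial_s\Phi<0$ for large $x$, and $z=0$ will do.

\smallskip
Thus (ii) holds once $s_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
After relabelling, a cycle of positive weight can be written
\[
\sum_{i=1}^k(\bar\mu_i+\lambda_i-1)>0,\qquad\bar\mu_i=\mu_{i,i-1}\ge0,\quad\lambda_i=\lambda_{i,i-1},
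\]
with indices modulo $k$.

We first construct the drifts. For each value $a>\frac12$ taken by the $\lambda_{ij}$, the relation $\lambda_{ij}<a$ is an equivalence relation on $\{1,\dots,n\}$, by \eqref{ultra}. Let $c_i(a)$ be the least element of the class of $i$, and put
\[
\ell(z)=\ln(e+|z|),\qquad\beta_i(z)=\sum_ac_i(a)\,\ell(z)^a .
\]
We have $c_i(a)=c_j(a)$ if and only if $a>\lambda_{ij}$. Therefore $|\beta_i-\beta_j|\le C\ell^{\lambda_{ij}}$. If $\lambda_{ij}=\frac12$, then $\beta_i=\beta_j$. If $\lambda_{ij}>\frac12$, then $|\beta_i-\beta_j|\ge\frac12\ell^{\lambda_{ij}}$ for large $|z|$.

Next we choose $S$ and exponents $\mu_i\in[0,\bar\mu_i]$. If all the $\lambda_i$ equal $\frac12$, take $S=\{1\}$ and $\mu_i=\bar\mu_i$. This is case (A) of Lemma \ref{cyclic}.

Otherwise take $S=\{i\le k:\lambda_i>\frac12\}$, and rotate the labels so that $1\in S$. Choose the $\mu_i$ with sum $\Sigma=\min(\sum_i\bar\mu_i,k/2)$. Then $\sum_i(1-\lambda_i)<\Sigma\le k/2$. For $\rho>\frac12$ close to $\frac12$, we have $\rho<\lambda_i$ on $S$ and
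\[
\sum_{i\in S}(1-\lambda_i)+(k-|S|)\rho<\Sigma<k\rho .
\]
So there are numbers $\kappa_i\in(1-\lambda_i,\rho)$ satisfying \eqref{B1}. This is case (B).

Finally, let $v$ denote the first column of $z$, and define
\[
\varphi^i(z)=\beta_i(z)v^i+\ell(z)^{\mu_i}\psi_i(v^{i-1})\quad(i\le k),\qquad
\varphi^i(z)=\beta_i(z)v^i\quad(i>k),
\]
where $v^0$ means $v^k$. The local Lipschitz constants of $\varphi$ grow at most like a power of $\ell$, so (H.1) holds. Assumption (H.2) holds with $b_i=(\beta_i,0,\dots,0)$. It also holds for the cut-off generator $\tilde\varphi$, with drifts $\chi(|z|/N(t))b_i$. Lemmas \ref{cyclic} and \ref{glue} complete the proof.
\end{proof}

\section{Application to systems with a linear principal part}

In this section $d=1$. A linear change of the unknown $Y$ preserves solvability and the class of perturbations $g$. It replaces $A$ by a similar matrix, and $\ln(e+|z|)$ by $\ell(z)=\ln(e+\|z\|)\le CL$ for another norm. When the spectrum of $A$ is real, we use Jordan coordinates. Thus $(Az)^i=c_iz^i$ if $i$ is the first index of a block, and $(Az)^i=c_iz^i+z^{i-1}$ otherwise. In the latter case we call $(i,i-1)$ a \emph{Jordan edge}.

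\subsection{Proof of Theorem \ref{thm3}: sufficiency}

Assumption (H.1) is clear. If $\lambda\le\frac12$, apply Theorem \ref{thm1} with $b_i=0$ and all exponents equal to $\frac12$.

Now let $a=\lambda-\frac12>0$ and $a\nu(A)\le1$. The spectrum is then real. Assumption (H.2) holds with $b_i=c_i\ell^\lambda$ and the following exponents for $i\ne j$:
\[
\lambda_{ij}=\begin{cases}\lambda&\text{if }c_i\ne c_j,\\ \frac12&\text{if }c_i=c_j,\end{cases}
\qquad
\mu_{ij}=\begin{cases}\lambda&\text{on Jordan edges},\\ 0&\text{on the other edges}.\end{cases}
\]
A Jordan edge has weight $a$. Any other edge has weight $-\frac12$ if $c_i=c_j$, and weight $a-\frac12$ if $c_i\ne c_j$.

The Jordan edges alone form no cycle. Every cycle is therefore cut by its other edges into runs of Jordan edges, possibly empty. A run belonging to an eigenvalue of index $m$ has weight at most $a(m-1)$. Assign to each cutting edge $(i,j)$ its own weight plus half the weight of the run at each of its two ends. This amount is at most
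\[
a(m_1-1)-\tfrac12\quad\text{if }c_i=c_j,\qquad\qquad
\tfrac12a(m_1+m_2)-\tfrac12\quad\text{if }c_i\ne c_j .
\]
Both are at most $\frac12(a\nu(A)-1)\le0$. Hence (H.3) holds, and Theorem \ref{thm1} applies. \qed

\subsection{Proof of Theorem \ref{thm3}: necessity}

Let $\lambda>\frac12+1/\nu(A)$. By Lemma \ref{glue}, it suffices to choose $g$ so that the restriction of the generator to an invariant subspace has a funnel.

\medskip
\noindent\textbf{1)} \emph{$A$ has a non-real eigenvalue.} Take $g=0$. In a suitable basis of an invariant plane,
\[
f(z)=\ell(z)^\lambda(c'z+cJz),
\]
where $c\ne0$ and $J$ is the rotation by $\pi/2$. Let $0<\sigma<2\lambda-1$, $x=s^{-1/\sigma}$ and $\Phi=\frac12(e^{-2x}|y|^2-1)$. At a point with $|y|=e^x$, take $z=-cx^\lambda Jy$. Then $\nabla\Phi\cdot z=0$, $\ell(z)\sim x$, and
\[
\A=\sigma^{-1}x^{1+\sigma}-c^2x^\lambda\ell(z)^\lambda+\tfrac12c^2x^{2\lambda}<0
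\]
for large $x$. So $\Phi$ is a funnel.

\medskip
\noindent\textbf{2)} \emph{The spectrum is real and $\nu(A)=2m_1-2$.} Then $k=m_1\ge2$. Place a block of size $k$ first, and take $g^1=|z^k|$ and $g^i=0$ for $i>1$. On the first $k$ coordinates we obtain \eqref{cyc} with $S=\{1\}$ and $\sum_i\mu_i=(k-1)\lambda>k/2$. This is case (A) of Lemma \ref{cyclic}.

\medskip
\noindent\textbf{3)} \emph{The spectrum is real and $\nu(A)=m_1+m_2=:k$.} Place first two blocks of sizes $m_1$ and $m_2$ with distinct eigenvalues. Take $g^1=|z^k|$, $g^{m_1+1}=|z^{m_1}|$, and let the other components of $g$ vanish. On the first $k$ coordinates we obtain \eqref{cyc} with $S=\{1,m_1+1\}$, $\beta_i=c_i\ell^\lambda$ and $\sum_i\mu_i=(k-2)\lambda$. Condition \eqref{B2} holds with $\lambda_i=\lambda$. Put
\[
\rho=\frac{k\lambda}{k+2},\qquad\kappa_i=2\rho-\lambda\quad(i\in S).
\]
Since $\lambda>\frac12+\frac1k$, we have $\rho>\frac12$. Also $\kappa_i<\rho<\lambda$ and $\kappa_i+\lambda=2\rho>1$, while $2\kappa_i+(k-2)\rho=(k-2)\lambda$. This is case (B) of Lemma \ref{cyclic}. \qed

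\subsection{Proof of Corollary \ref{cor}}

(a) If $\lambda\le1$, apply Theorem \ref{thm1} with $b_1=\ln^\lambda(e+|z^1|)$, $b_2=0$, $\lambda_{12}=1$ and $\mu_{12}=\mu_{21}=0$. If $\lambda>1$, the generator has the form \eqref{cyc} with $k=2$, $S=\{1,2\}$ and $\mu_1=\mu_2=0$. Case (B) of Lemma \ref{cyclic} holds with $\kappa_i=0$, $\rho=1$ and $\lambda_i=\lambda$, and Lemma \ref{glue} applies.

(b) By the first case above, $\varphi(z)=\ln^\lambda(e+|z|)Jz$ has a funnel. The generator $\tilde\varphi$ of Lemma \ref{glue} satisfies $|\tilde\varphi|\le|\varphi|$, and the cut-off adds at most $2\ln^\lambda(e+|z|)$ to the local Lipschitz constant. It therefore has all the required properties. \qed

\begin{thebibliography}{99}

\bibitem{Ba} K. Bahlali, Existence and uniqueness of solutions for BSDEs with locally Lipschitz coefficient, \emph{Electron. Commun. Probab.} 7 (2002), 169--179.

\bibitem{BE} K. Bahlali and B. El Asri, Stochastic optimal control and BSDEs with logarithmic growth, arXiv preprint (2011); \emph{Bull. Sci. Math.} 136 (2012), 617--637.

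\bibitem{BEH} K. Bahlali, E. H. Essaky and M. Hassani, $p$-integrable solutions to multidimensional BSDEs and degenerate systems of PDEs with logarithmic nonlinearities, arXiv:1007.2388.

\bibitem{BQR} R. Buckdahn, M. Quincampoix and A. R\u{a}\c{s}canu, Viability property for a backward stochastic differential equation and applications to partial differential equations, \emph{Probab. Theory Related Fields} 116 (2000), 485--504.

\bibitem{CN} P. Cheridito and K. Nam, Multidimensional quadratic and subquadratic BSDEs with special structure, \emph{Stochastics} 87 (2015), 871--884.

\bibitem{FHT1} S. Fan, Y. Hu and S. Tang, 1D nonlinear backward stochastic differential equations: a unified theory and applications, arXiv:2309.06233.

\bibitem{FHT2} S. Fan, Y. Hu and S. Tang, Multi-dimensional backward stochastic differential equations of diagonally quadratic generators: the general result, arXiv:2007.04481.

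\bibitem{FHT3} S. Fan, Y. Hu and S. Tang, Systems of quadratic BSDEs with unbounded terminal data, arXiv:2611.29271.

\bibitem{FR} C. Frei and G. dos Reis, A financial market with interacting investors: does an equilibrium exist?, \emph{Math. Financ. Econ.} 4 (2011), 161--182.

\bibitem{HT} Y. Hu and S. Tang, Multi-dimensional backward stochastic differential equations of diagonally quadratic generators, \emph{Stochastic Process. Appl.} 126 (2016), 1066--1086.

\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

\bibitem{Ko} M. Kobylanski, Backward stochastic differential equations and partial differential equations with quadratic growth, \emph{Ann. Probab.} 28 (2000), 558--602.

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

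\bibitem{ST} H. M. Soner and N. Touzi, Dynamic programming for stochastic target problems and geometric flows, \emph{J. Eur. Math. Soc.} 4 (2002), 201--236.

\bibitem{Ya} G. Yang, Multi-dimensional backward stochastic differential equations of diagonally quadratic generators with a special structure, arXiv:2302.12470.

\end{thebibliography}

\end{document}
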